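# Exact Inference in Almost-Linear Time for Max-of-Convex Models with Polynomially Bounded Integer Potentials

Claude

*Autonomous unpublished manuscript*

## Abstract

A max-of-convex potential charges a clique for the $m$ largest convex distances between disjoint pairs of its labels. Pansari and Kumar represented these potentials by a graph, and based their algorithm for truncated max-of-convex models (TMCM) on it. For a strictly convex distance, their graph has $\Theta(ch^2)$ arcs for a clique of $c$ variables with $h$ labels. We show that exact inference needs only about $ch$ time per clique. Let $N$ be $h$ times the sum of the number of variables and the sizes of all cliques. If the unary potentials and weighted distances are integers bounded by $U$, each available in constant time, we minimize any untruncated max-of-convex energy exactly in deterministic time $N^{1+o(1)}(\log U)^{O(1)}$. The unary potentials, the clique sizes, the values of $m$ and the convex distances are otherwise arbitrary. The result holds for a larger family, *max-of-Monge models*, which also contains every submodular pairwise potential on ordered labels. As an application, we give a randomized almost-linear time algorithm for TMCM with integer parameters. In expectation, and up to an arbitrarily small additive error, it has multiplicative bound $O(C)$ for the linear distance and $O(C+\sqrt M)$ for the quadratic distance, for every $m$. Here $C$ is the largest clique size and $M$ is the truncation factor.

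## 1 Introduction

Random fields with ordered labels are a standard model for denoising and stereo. High-order versions allow a whole region, such as a superpixel, to be penalized for the spread of its labels. Pansari and Kumar [16] measure this spread by matching the smallest label with the largest, the second smallest with the second largest, and so on, and adding the convex distances of the first $m$ pairs. They show that the resulting potential is graph representable. One $st$-MINCUT therefore minimizes the untruncated energy, and a sequence of such cuts approximately minimizes the truncated one.

The price is the size of the graph. For a strictly convex distance, it has auxiliary vertices for every pair of labels, joined to every variable of the clique. A superpixel with $c$ pixels has $ch$ unary values but contributes $\Theta(ch^2)$ arcs. Faster flow algorithms cannot remove the extra factor $h$ as long as this graph has to be written down.

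We remove this factor, up to subpolynomial terms, for all clique sizes and all $m$ at once. Let $N$ be as in the abstract. For integer potentials bounded by $U$ that can be evaluated in constant time, Theorem 1 reduces exact minimization to $O(\log^2(NU))$ maximum flows on graphs with $O(N\log^2(NU))$ arcs. When $U$ is polynomial in $N$, the total time is $N^{1+o(1)}$. If each variable also lies in a bounded number of cliques, this is optimal up to $N^{o(1)}$, because the unary potentials must be read.

The algorithm raises a lower bound on the energy by solving sparse underestimates of what remains. This outer scheme is due to Axiotis et al. [3]. Two new ingredients make it work for cliques of unbounded size with many labels.

- **A sparse graph.** For lower bounds of a suitable form, the remaining cost of a clique is a minimum, over a hidden staircase in the label grid, of a sum of non-negative row and column costs. These costs can be rounded to powers of two, while the staircase constraint is kept exactly. Only a factor 4 is lost.
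- **A repair step.** A flow in this graph improves the lower bound but destroys its form. We restore the form without loss by solving two simpler problems. One is a pairwise problem on the order statistics of the clique. The other involves only concave functions of counts. The same algorithm solves both.

Theorem 2 applies this result to truncated linear and quadratic models with integer parameters. It gives a randomized range expansion algorithm whose total running time, including the number of moves, is almost linear.

## 2 Related Work

Ishikawa [11] minimized pairwise energies with convex priors using up to $\Theta(h^2)$ arcs per edge. Schlesinger and Flach [17] extended this to all submodular pairwise potentials. Smaller graphs are known for piecewise linear priors with few pieces [19]. A logarithmic dependence on $h$ is possible if the unary potentials are also convex [10, 14], which we do not assume. Ajanthan et al. [2] reduce the memory to $O(h)$ per edge by storing messages instead of flows. We also store messages. The time bound of their method is $O(|\mathcal V||\mathcal E|^2h^6)$.

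With two labels, a max-of-convex potential is a concave function of a count. Such functions are minima of linear functions, and are therefore graph representable [12]. Kolmogorov [13] minimizes sums of them by submodular flow. Veldt et al. [18] give sparse graphs that yield approximate minimizers. Their exact graphs have $O(c^2)$ arcs per clique in general.

The closest method is that of Axiotis et al. [3], who repeatedly approximate residual submodular functions by cut functions, using a construction of Devanur et al. [7]. For terms on $q$ binary variables, they use $O(q^2)$ arcs per term and $\widetilde O(q^2)$ iterations. In our setting $q$ is about $ch$. Our graphs have $\widetilde O(q)$ arcs per term and need logarithmically many iterations.

For truncated models, interval moves and their analysis by random shifts come from [5, 9, 15]. Pansari and Kumar [16] give the multiplicative bound $O(mC)$ for the linear distance, and $O(C\sqrt M)$ for the quadratic distance with $m=1$. They do not bound the number of moves.

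We use the following result of van den Brand et al. [4], which derandomizes Chen et al. [6]. An integral maximum flow in a directed graph with $q$ arcs and polynomially bounded integer capacities can be computed deterministically in time $q^{1+o(1)}$. By capacity scaling, integer capacities up to $W$ cost an additional factor $O(\log W)$.

## 3 Max-of-Convex Models

There are $n$ variables, each with labels $\{0,\dots,H\}$, where $h=H+1\ge2$. The energy of a labeling is

$$E(\mathbf x)=\sum_a\theta_a(x_a)+\sum_{\mathbf c}\theta_{\mathbf c}(\mathbf x_{\mathbf c}).$$

Let $p_1\le\dots\le p_c$ be the sorted labels of a clique $\mathbf c$ of size $c$, and put $\Delta_k=p_{c+1-k}-p_k$. The potential of [16] is

$$\theta_{\mathbf c}(\mathbf x_{\mathbf c})=\omega_{\mathbf c}\sum_{k=1}^m\min\{d(\Delta_k),M\}.\tag{1}$$

Here $1\le m\le c/2$, $\omega_{\mathbf c}\ge0$, and $d$ is even and convex with $d(0)=0$. For finite $M$ this defines a TMCM. For $M=\infty$ we call it a *max-of-convex model*.

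We write $[P]$ for the indicator of a statement $P$, and $t_+=\max\{t,0\}$.

## 4 Max-of-Monge Models

**Max-of-Monge Potentials.** Let $D$ be an integer function on $\{0,\dots,H\}^2$ with $D(0,\cdot)=D(\cdot,0)=0$ and

$$r_{ij}:=D(i,j)-D(i-1,j)-D(i,j-1)+D(i-1,j-1)\ge0\qquad(1\le i,j\le H).$$

Let $\mathbf a$ and $\mathbf b$ be sets of variables, which may overlap, and let $1\le m\le\min\{|\mathbf a|,|\mathbf b|\}$. Let $\alpha_k$ be the $k$-th largest of the numbers $H-x_a$ for $a\in\mathbf a$. Let $\beta_k$ be the $k$-th largest of the numbers $x_b$ for $b\in\mathbf b$. The *max-of-Monge potential* is $\sum_{k=1}^mD(\alpha_k,\beta_k)$. Each potential may have its own $D$ and $m$.

**Special Cases.** Taking $\mathbf a=\mathbf b=\mathbf c$ and $D(\alpha,\beta)=\omega_{\mathbf c}\,d((\alpha+\beta-H)_+)$ gives (1) with $M=\infty$. Any submodular pairwise potential $\theta(x_a,x_b)$ is obtained, up to unary terms, from $\mathbf a=\{a\}$, $\mathbf b=\{b\}$ and

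$$D(\alpha,\beta)=\theta(H-\alpha,\beta)-\theta(H-\alpha,0)-\theta(H,\beta)+\theta(H,0).$$

**Threshold Form.** For $1\le i,j\le H$, put

$$S_{a,i}=[H-x_a\ge i],\quad T_{b,j}=[x_b\ge j],\quad A_i=\sum_{a\in\mathbf a}S_{a,i},\quad B_j=\sum_{b\in\mathbf b}T_{b,j}.$$

We have $\alpha_k\ge i$ exactly when $A_i\ge k$, and similarly for $\beta_k$. Hence

$$\sum_{k=1}^mD(\alpha_k,\beta_k)=\sum_{i,j}r_{ij}\min\{A_i,B_j,m\}.\tag{2}$$

This identity underlies the graph of [16], which has one gadget for each cell $(i,j)$ with $r_{ij}>0$.

Let $N=h\big(n+\sum(|\mathbf a|+|\mathbf b|)\big)$, where the sum is over the potentials. Let $U\ge2$ bound all $|\theta_a(i)|$ and all $D(H,H)$, and put $L=\lceil\log_2(NU)\rceil$. An evaluation of $D$, or an arithmetic operation on $O(L)$-bit integers, counts as one step.

**Theorem 1.** *An energy with integer unary potentials and max-of-Monge potentials can be minimized exactly using $O(L^2)$ maximum flow computations and $NL^{O(1)}$ further steps. Each graph has $O(NL^2)$ arcs and integer capacities of size $(NU)^{O(1)}$. Hence a minimizer can be found deterministically in time $N^{1+o(1)}(\log U)^{O(1)}$.*

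The next section proves this theorem.

## 5 Optimization via Sparse Underestimates

A *cut function* of binary vertices $X$ is an integer affine function plus a sum of *arcs* $q\,X_u(1-X_v)$, with $q\in\mathbb Z_{\ge0}\cup\{\infty\}$ and $\infty\cdot0=0$. One maximum flow minimizes it. Call $X_v$ a positive literal and $1-X_v$ a negative literal. The product of two literals of opposite signs is an arc. An inequality between two literals of the same sign is enforced by an infinite arc.

We minimize functions $\Phi=\Psi_0+\sum_ef_e$. Here $\Psi_0$ is an explicit cut function that is finite somewhere, and each term $f_e$ has one of the following types.

**Count Terms.** The input is a vector $S$ of $c$ literals of the same sign, and $|S|$ is its number of ones. We are given integers $z_1,\dots,z_m\in[0,R]$, with $m\le c$. The value is $Z(|S|)$, where $Z(s)$ is the sum of the $\min\{s,m\}$ largest $z_k$. The size of the term is $c$.

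**Clique Terms.** The inputs are negative literals $S_{a,i}$ and positive literals $T_{b,j}$. The size of the term is $(|\mathbf a|+|\mathbf b|)H$. An input is *nested* if $S_{a,i}$ is non-increasing in $i$ and $T_{b,j}$ is non-increasing in $j$. We require that $\Psi_0$ be finite only on nested inputs.

We will need the term to be defined on all binary inputs. A *staircase* is a binary $H\times H$ matrix $\lambda$ that is non-decreasing in $i$ and non-increasing in $j$. Put

$$t_i=\sum_jr_{ij}\lambda_{ij},\qquad t'_j=\sum_ir_{ij}(1-\lambda_{ij}),$$

and define

$$f(S,T)=\min_\lambda\Big\{\sum_it_i\min\{A_i,m\}+\sum_jt'_j\min\{B_j,m\}\Big\}.\tag{3}$$

Suppose that the counts $A_i$ and $B_j$ are non-increasing. Then $\lambda_{ij}=[A_i\le B_j]$ is a staircase, and it is optimal in every cell. So *(3) equals the right side of (2) whenever the counts are non-increasing, even if the input is not nested.*

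A *pair term* is a clique term with $|\mathbf a|=|\mathbf b|=m=1$. The inputs of any term are treated as independent arguments, even when two of them are literals of the same vertex.

The energy of Theorem 1 has this form. Use vertices $X_{a,j}=[x_a\ge j]$, so that $S_{a,i}=1-X_{a,H+1-i}$ and $T_{b,j}=X_{b,j}$. Let $\Psi_0$ contain the unary potentials and the constraints $X_{a,j+1}\le X_{a,j}$.

Algorithm 1 keeps a *certificate* for each term. The certificate defines an affine *message* $\ell_e\le f_e$.

> **Algorithm 1.**
> Give every term the zero certificate. Then repeat:
> 1. Compute the lower bound $\mathrm{LB}=\min(\Psi_0+\sum_e\ell_e)$.
> 2. For each term, build a sparse cut function $G_e$ that underestimates $f_e-\ell_e$.
> 3. Minimize $\Psi_0+\sum_e(\ell_e+G_e)$. Let $v$ be the minimum and $X$ a minimizer.
> 4. If $v=\mathrm{LB}$, return $X$ and the certificates.
> 5. Read new affine functions $\ell'_e\le f_e$ from the maximum flow of step 3.
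> 6. *Repair* each $\ell'_e$: find a certificate whose message is at least $\ell'_e$, on all inputs for a count term and on nested inputs for a clique term.

Subsection 5.1 defines the certificates, subsection 5.2 builds $G_e$, and subsection 5.3 implements steps 5 and 6.

### 5.1 Underestimation of the Energy Function

**Count Certificates.** A certificate for a count term is an integer vector $w\in[0,R]^c$. Write $w(S)=\sum_aw_aS_a$. The message is $w(S)+\kappa$, where

$$\kappa=\min_S\{Z(|S|)-w(S)\}\in[-cR,0].$$

This constant is computed by sorting $w$. For integers $0\le t\le R$, define the *row cost*

$$\rho(t,S)=t\min\{|S|,m\}+\sum_{k=1}^m(z_k-t)_+-w(S)-\kappa.\tag{4}$$

**Diagrams.** A *diagram* is a matrix $\eta\in[0,1]^{H\times H}$ with two properties. Every row and every column consists of ones, then at most one fractional entry, then zeros. Every product $r_{ij}\eta_{ij}$ is an integer. We store only the integers

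$$z(i)=\sum_jr_{ij}\eta_{ij},\qquad z'(j)=\sum_ir_{ij}\eta_{ij},\qquad\|\eta\|=\sum_{i,j}r_{ij}\eta_{ij}.$$

**Clique Certificates.** A certificate for a clique term starts with $m$ diagrams $\eta^1,\dots,\eta^m$. Their row sums $z_1(i),\dots,z_m(i)$ define a count term $Z_i$ on $S_i=(S_{a,i})_a$, with $R=\sum_jr_{ij}$. Their column sums similarly define a count term $Z'_j$ on $T_j=(T_{b,j})_b$, with $R=\sum_ir_{ij}$.

The certificate also contains a count certificate for each of these $2H$ terms. Let $\ell_i,\ell'_j$ be their messages and $\rho_i,\rho'_j$ their row costs. The message of the clique term is

$$\ell(S,T)=\sum_i\ell_i(S_i)+\sum_j\ell'_j(T_j)-\sum_k\|\eta^k\|.\tag{5}$$

For a pair term we always take $w=z(i)$ in row $i$ and $w=z'(j)$ in column $j$. Its message is then

$$\ell_\eta(S,T)=\sum_iz(i)S_i+\sum_jz'(j)T_j-\|\eta\|.$$

In the *zero certificate*, all diagrams and all vectors $w$ vanish, and so does the message.

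**Lemma 1.** *For a count term, $\min_t\rho(t,S)=Z(|S|)-w(S)-\kappa\ge0$. For a clique term and every binary input,*

$$f(S,T)-\ell(S,T)=\min_\lambda\Big\{\sum_i\rho_i(t_i,S_i)+\sum_j\rho'_j(t'_j,T_j)\Big\}.\tag{6}$$

(Proof in Appendix A.)

All summands in (6) are non-negative. We can therefore approximate them separately, without any cancellation of errors.

### 5.2 Graph Construction

**Representing Row Costs.** A row cost can be approximated using only $O(cL)$ thresholds of $t$.

**Lemma 2.** *Given a count certificate with $cR\le(NU)^{O(1)}$, we can construct in $cL^{O(1)}$ steps a set $\Gamma\subseteq\{0,\dots,R\}$ containing $0$, and a cut function, both of size $O(cL)$. The cut function depends on $S$, on the indicators $[t\ge\tau]$ for $\tau\in\Gamma\setminus\{0\}$, and on private vertices. The indicators are literals whose sign is opposite to that of $S$. Its minimum $\widetilde\rho(t,S)$ over the private vertices satisfies*

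$$\tfrac14\rho(t,S)\le\widetilde\rho(t,S)\le\rho(t,S)$$

*for all $S$ and all integers $0\le t\le R$.* (Proof in Appendix B.)

For a count term, we make the indicators private as well and order them by infinite arcs.

**Representing the Staircase.** For a clique term, apply Lemma 2 to every row and column. Each required indicator is a literal of a single cell of $\lambda$. Indeed,

$$[t_i\ge\tau]=\lambda_{ij}\quad\text{for the least $j$ with }\sum_{j'\le j}r_{ij'}\ge\tau,$$

$$[t'_j\ge\tau]=1-\lambda_{ij}\quad\text{for the least $i$ with }\sum_{i'\le i}r_{i'j}\ge\tau.$$

These cells are found by binary search using $D$. Call them *marked*. We make each of them a vertex, so the signs are as Lemma 2 requires.

It remains to force the marked cells to extend to a staircase. We use the standard divide-and-conquer construction of Manhattan networks [8]. Fix a balanced binary search tree on the row indices. For each marked cell $(i,j)$, create a vertex for $(i',j)$ for every ancestor $i'$ of $i$, including $i$ itself. Join consecutive vertices in each row and each column by infinite arcs that enforce the monotonicity of a staircase.

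Let $G_e$ be the sum of these arcs and the cut functions from Lemma 2. All its vertices other than the inputs are private.

**Proposition 1.** *For a term of size $N_e$, the function $G_e$ has size $O(N_eL^2)$ and is built in $N_eL^{O(1)}$ steps. On every binary input, its minimum $g_e$ over the private vertices satisfies*

$$\tfrac14(f_e-\ell_e)\le g_e\le f_e-\ell_e.$$

(Proof in Appendix C.)

### 5.3 Updating the Certificates

Step 5 is an instance of flow duality.

**Lemma 3.** *An integral maximum flow for step 3 yields integer affine functions $\ell'_e$ such that $\ell'_e\le f_e$ on all binary inputs and $\min(\Psi_0+\sum_e\ell'_e)\ge v$.* (Proof in Appendix D.)

For the two simple types of terms, repair is direct.

**Lemma 4.** *A count term or pair term of size $N_e$ can be repaired in $O(N_eL)$ steps.* (Proof in Appendix E.)

**Proposition 2.** *Suppose that step 6 is available for all terms. Then Algorithm 1 returns a minimizer of $\Phi$, together with certificates satisfying $\min(\Psi_0+\sum_e\ell_e)=\min\Phi$. It takes $O(\log(2+\min\Phi-\min\Psi_0))$ iterations.*

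*Proof.* Proposition 1 gives $\mathrm{LB}\le v\le\min\Phi$. The function $\Psi_0+\sum_e\ell_e-\mathrm{LB}$ is non-negative. So the minimizer $X$ of step 3 satisfies

$$\Phi(X)-\mathrm{LB}\le4\Big(\Psi_0(X)+\sum_e\ell_e(X)-\mathrm{LB}+\sum_eg_e(X)\Big)=4(v-\mathrm{LB}).$$

If $v=\mathrm{LB}$, then $\Phi(X)=\mathrm{LB}=\min\Phi$. Otherwise, Lemma 3 and the repair make the next lower bound at least $v$. The non-negative integer $\min\Phi-\mathrm{LB}$ then shrinks to at most three quarters of its value. Once it is zero, the test in step 4 succeeds. ∎

By Lemma 4, Algorithm 1 is now complete for instances that contain only count terms and pair terms. We use it on such instances to repair general clique terms.

**Proposition 3.** *A clique term of size $N_e$ can be repaired by sorting and by running Algorithm 1 on two instances of size $O(N_e)$. The first has only pair terms, and the second has only count terms.*

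*Proof.* We are given an affine function

$$\ell'(S,T)=\kappa+\sum_iw_i(S_i)+\sum_jw'_j(T_j)$$

that is at most $f$ on all binary inputs.

*Step 1: finding the diagrams.* Let $w_i^{(k)}$ be the $k$-th largest coefficient of $w_i$, and define $w_j'^{(k)}$ similarly. Encode counts by $P_{k,i}=[A_i\ge k]$ and $Q_{k,j}=[B_j\ge k]$. The maximum of $\ell'$ over all inputs with these counts is

$$\ell^*(P,Q)=\kappa+\sum_{k,i}w_i^{(k)}P_{k,i}+\sum_{k,j}w_j'^{(k)}Q_{k,j}.$$

The maximizing input need not be nested. However, if the counts are non-increasing, then (3) equals (2) on that input. Since $\ell'\le f$ on all binary inputs,

$$\ell^*(P,Q)\le\sum_{k=1}^mD(\alpha_k,\beta_k),\qquad\text{where }\alpha_k=\sum_iP_{k,i},\quad\beta_k=\sum_jQ_{k,j}.$$

Form an instance with negative literals $P$ and positive literals $Q$. Its explicit part is $-\ell^*$, plus infinite arcs making $P$ and $Q$ non-increasing in both indices. Its terms are the $m$ pair terms $D(\alpha_k,\beta_k)$. We have just shown that its minimum is non-negative.

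By Proposition 2, Algorithm 1 returns diagrams $\eta^1,\dots,\eta^m$ such that, for all non-increasing counts,

$$\ell^*(P,Q)\le\sum_{k=1}^m\Big(\sum_iz_k(i)P_{k,i}+\sum_jz'_k(j)Q_{k,j}-\|\eta^k\|\Big).$$

The sum $\sum_{k\le m}z_k(i)P_{k,i}$ contains $\min\{A_i,m\}$ of the numbers $z_k(i)$, so it is at most $Z_i(A_i)$. The same holds for columns. Nested inputs have non-increasing counts. Therefore, on every nested input,

$$\ell'(S,T)\le\sum_iZ_i(|S_i|)+\sum_jZ'_j(|T_j|)-\sum_k\|\eta^k\|.\tag{7}$$

*Step 2: finding the count certificates.* Form a second instance, on independent copies of $S$ and $T$. Its explicit part is $-\ell'-\sum_k\|\eta^k\|$, plus infinite arcs that enforce nestedness. Its terms are the $2H$ count terms $Z_i$ and $Z'_j$. By (7), its minimum is non-negative.

By Proposition 2, Algorithm 1 returns count certificates for which (7) still holds on nested inputs when each count term is replaced by its message. The right side is then exactly (5). These count certificates and the diagrams form the required clique certificate. ∎

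### 5.4 Running Time

We now complete the proof of Theorem 1. Correctness follows from Propositions 2 and 3.

Every certificate consists of numbers of size $(NU)^{O(1)}$, by its definition and independently of the iteration. The same bound therefore holds for the finite capacities, the flows and the coefficients of $\ell'_e$. It also holds in the inner instances of Proposition 3, which do not recurse further. So every run of Algorithm 1 has $O(L)$ iterations.

In each outer iteration, we solve the first inner instances of all cliques as one disjoint union, and then do the same for the second. Each union has size $O(N)$. The lower bound of each component is at most its minimum. Hence equality for the union implies equality for every component, as Proposition 3 requires.

Each iteration uses two maximum flows, apart from inner runs. The total is $O(L^2)$ flows, on graphs of size $O(NL^2)$ by Proposition 1. All other work takes $NL^{O(1)}$ steps. The flow algorithm of [4] gives the stated time. ∎

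## 6 Multiplicative Bounds for Truncated Models

Consider a TMCM with $d(y)=|y|$ or $d(y)=y^2$. Suppose that the unary potentials, the weights $\omega_{\mathbf c}$ and $M\ge1$ are integers of absolute value at most $U$. Let $h'$ be the least positive integer with $d(h')\ge M$. If $h'>H$, the truncation has no effect and Theorem 1 applies. Assume therefore that $h'\le H$.

**The Move.** Let $\hat{\mathbf x}$ be the current labeling, and let $I=\{o+1,\dots,o+|I|\}$ be an interval of at most $h'$ labels. A move is a vector $\mathbf y$ with entries in $\{0,\dots,|I|\}$. Variable $a$ keeps its label if $y_a=0$, and otherwise takes the label $o+y_a$. Call the resulting labeling $\mathbf x$.

For each clique, split $\theta_{\mathbf c}(\hat{\mathbf x})$ into non-negative integers $b_{\mathbf c,a}$, for $a\in\mathbf c$, as evenly as possible. If $s$ variables of the clique move, put $\nu=\min\{s,c-s,m\}$. We overestimate the clique potential by

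$$\theta'_{\mathbf c}(\mathbf y)=\sum_{a\in\mathbf c:\,y_a=0}b_{\mathbf c,a}+2\omega_{\mathbf c}M\nu+\omega_{\mathbf c}\sum_{k=1}^md(\Delta_k(\mathbf y)).\tag{8}$$

The first sum is unary. The rest is a max-of-Monge potential, since the middle term adds $2\omega_{\mathbf c}M$ to the cell $(|I|,1)$ in (2). Theorem 1 therefore minimizes

$$E'(\mathbf y)=\sum_a\theta_a(x_a)+\sum_{\mathbf c}\theta'_{\mathbf c}(\mathbf y).$$

The algorithm repeatedly chooses a uniformly random window of $h'$ consecutive integers that meets the label set. It lets $I$ be the intersection, and applies a move minimizing $E'$.

**Theorem 2.** *For such a TMCM and $0<\varepsilon<1$, this algorithm can be stopped after time $N^{1+o(1)}(\log U)^{O(1)}\log(2/\varepsilon)$ with*

$$\mathbb E\,E(\hat{\mathbf x})\le\sum_a\theta_a(x^*_a)+\gamma\sum_{\mathbf c}\theta_{\mathbf c}(\mathbf x^*_{\mathbf c})+\varepsilon.$$

*Here $\mathbf x^*$ is an optimal labeling and $C$ is the largest clique size. For every $m$, we may take $\gamma=1+6C$ for the linear distance and $\gamma=1+6\max\{C,2\sqrt M\}$ for the quadratic distance.* (Proof in Appendix F.)

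The point of Theorem 2 is the running time. We have not tried to optimize $\gamma$.

## 7 Discussion

For polynomially bounded integer potentials, exact inference in a max-of-convex model takes time almost linear in the number of labels times the total clique size. The quadratically many auxiliary vertices of the known graph never have to be written down. Their flow is summarized by $m$ diagrams and $2H$ count certificates per clique, and this summary can be restored after each sparse cut.

The algorithm is weakly polynomial, and the almost-linear bound relies on a theoretical maximum flow algorithm. We have not implemented it. The reduction itself accepts any flow solver. We leave open whether there is a strongly polynomial version, and whether the same bound holds when the matched pairs carry arbitrary decreasing weights.

## Appendix A: Proof of Lemma 1

Put $s=\min\{|S|,m\}$. Summing $z_k\le t+(z_k-t)_+$ over the $s$ largest $z_k$ gives

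$$Z(|S|)\le ts+\sum_k(z_k-t)_+.$$

Equality holds when $t$ is the $s$-th largest $z_k$, or when $s=0$ and $t=R$. With the definition of $\kappa$, this proves the first claim.

Now fix a diagram $\eta$ and a staircase $\lambda$. Row $i$ of $\lambda$ consists of ones followed by zeros. By the shape of a diagram, either $\eta_{ij}\ge\lambda_{ij}$ for all $j$, or $\eta_{ij}\le\lambda_{ij}$ for all $j$. In both cases,

$$(z(i)-t_i)_+=\sum_jr_{ij}\eta_{ij}(1-\lambda_{ij}).$$

The same argument, applied to column $j$ of $1-\lambda$, gives

$$(z'(j)-t'_j)_+=\sum_ir_{ij}\eta_{ij}\lambda_{ij}.$$

Adding these identities shows that, for every staircase,

$$\sum_i(z(i)-t_i)_++\sum_j(z'(j)-t'_j)_+=\|\eta\|.$$

Subtract (5) from (3), and substitute this expression for each $\|\eta^k\|$. Grouping by rows and columns gives (6). ∎

## Appendix B: Proof of Lemma 2

**Splitting the Row Cost.** Define

$$\rho_1(t,S)=t|S|+\sum_k(z_k-t)_+-w(S)-\kappa,\qquad\Lambda(t)=\sum_k(t-z_k)_+.$$

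The function $\Lambda$ is non-decreasing, and $\Lambda(0)=0$. For $0\le\sigma\le t$,

$$\rho_1(\sigma,S)+\Lambda(t)-\Lambda(\sigma)=\sigma|S|+(t-\sigma)m+\sum_k(z_k-t)_+-w(S)-\kappa.$$

The right side is affine in $\sigma$. Comparing with (4), we obtain

$$\rho(t,S)=\min_{0\le\sigma\le t}\{\rho_1(\sigma,S)+\Lambda(t)-\Lambda(\sigma)\}=\min\{\rho_1(t,S),\ \rho_1(0,S)+\Lambda(t)\}.\tag{9}$$

Next, write

$$\rho_1(t,S)=\xi(t)+\sum_a\big(S_a(t-w_a)_++(1-S_a)(w_a-t)_+\big),\tag{10}$$

where $\xi(t)=\sum_k(z_k-t)_+-\sum_a(w_a-t)_+-\kappa$. Some choice of $S$ makes the sum in (10) zero. Hence $\xi(t)=\min_S\rho_1(t,S)\ge0$, because $\rho_1\ge\rho\ge0$.

**Rounding.** Round each positive integer down to a power of two, and leave zero unchanged. Let $\widetilde\rho_1$ be (10) with $\xi(t)$, $(t-w_a)_+$ and $(w_a-t)_+$ rounded in this way. Then $\rho_1/2\le\widetilde\rho_1\le\rho_1$.

Let $\Gamma$ contain $0$ and every $t\in\{1,\dots,R\}$ at which the rounded value of one of these functions, or of $\Lambda$, differs from its rounded value at $t-1$. All the functions are bounded by $O(cR)$. Each is monotone except $\xi$, which has $O(c)$ linear pieces. Thus $|\Gamma|=O(cL)$. Sorting and binary search find $\Gamma$ in $cL^{O(1)}$ steps.

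Let $\pi(t)$ be the largest element of $\Gamma$ that is at most $t$. By construction,

$$\widetilde\rho_1(t,S)=\widetilde\rho_1(\pi(t),S),\qquad\rho_1(t,S)\le2\rho_1(\pi(t),S),\qquad\Lambda(t)\le2\Lambda(\pi(t)).\tag{11}$$

Define

$$\widetilde\rho(t,S)=\min_{\sigma\in\Gamma,\ \sigma\le t}\{\widetilde\rho_1(\sigma,S)+\Lambda(\pi(t))-\Lambda(\sigma)\}.\tag{12}$$

The choices $\sigma=\pi(t)$ and $\sigma=0$, together with (9), show that $\widetilde\rho\le\rho$. For the other direction, $\Lambda(\pi(t))-\Lambda(\sigma)\ge0$ in (12). The first form in (9) therefore gives $\widetilde\rho(t,S)\ge\rho(\pi(t),S)/2$. The second form and (11) give $\rho(\pi(t),S)\ge\rho(t,S)/2$.

**The Graph.** Introduce private literals $[\sigma\ge\tau]$ for $\tau\in\Gamma\setminus\{0\}$, with sign opposite to that of $S$. Use infinite arcs to order them and to impose $[\sigma\ge\tau]\le[t\ge\tau]$. The quantities $\Lambda(\pi(t))$, $\Lambda(\sigma)$ and the rounded $\xi(\sigma)$ are affine in the indicators.

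The rounded $(\sigma-w_a)_+$ is non-decreasing, vanishes at $0$, and has $O(L)$ jumps. Its product with $S_a$ is thus a non-negative combination of $O(L)$ arcs $S_a[\sigma\ge\tau]$.

The rounded $(w_a-\sigma)_+$ is non-increasing, vanishes at $R$, and has $O(L)$ jumps. Its product with $1-S_a$ is a non-negative combination of $O(L)$ arcs $(1-S_a)(1-[\sigma\ge\tau])$.

This is an integer cut function of size $O(cL)$ whose minimum is (12). ∎

## Appendix C: Proof of Proposition 1

For a count term, minimize the inequalities of Lemma 2 over $t$ and apply Lemma 1.

For a clique term, every staircase satisfies the infinite arcs between cells. Conversely, consider an assignment that satisfies these arcs. Let $(i_1,j_1)$ and $(i_2,j_2)$ be marked cells with $i_1\le i_2$ and $j_1\ge j_2$. Let $i$ be the lowest common ancestor of $i_1$ and $i_2$. Then $i_1\le i\le i_2$, and both $(i,j_1)$ and $(i,j_2)$ are vertices. The arcs force

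$$\lambda_{i_1j_1}\le\lambda_{ij_1}\le\lambda_{ij_2}\le\lambda_{i_2j_2}.$$

Now give a cell $(i,j)$ the value one exactly when some marked cell $(i_1,j_1)$ of value one has $i_1\le i$ and $j_1\ge j$. The result is a staircase that agrees with the assignment on all marked cells. Hence

$$g_e(S,T)=\min_\lambda\Big\{\sum_i\widetilde\rho_i(t_i,S_i)+\sum_j\widetilde\rho'_j(t'_j,T_j)\Big\}.$$

Lemma 2 and (6) give the required inequalities.

There are $O(N_eL)$ marked cells, and each creates $O(\log h)=O(L)$ vertices and arcs. This gives the size bound. Locating and sorting the cells takes $N_eL^{O(1)}$ steps. ∎

## Appendix D: Proof of Lemma 3

Replace infinite capacities by an integer exceeding the sum of the absolute values of all finite coefficients. This does not change the minimum. Write the function of step 3 as

$$\kappa+\sum_ub_uX_u+\sum_{(u,u')}q_{uu'}X_u(1-X_{u'}).$$

Its graph has source arcs of capacity $(-b_u)_+$ and sink arcs of capacity $(b_u)_+$. The value $X_u=1$ places $u$ on the source side. A maximum flow $\varphi$ has value $v-\kappa+\sum_u(-b_u)_+$.

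The net flow across every cut equals this value. Bounding the flows on source and sink arcs by their capacities gives, for every $X$,

$$v\le\kappa+\sum_ub_uX_u+\sum_{(u,u')}\varphi_{uu'}(X_u-X_{u'}).\tag{13}$$

In $\Psi_0$ and in each $\ell_e+G_e$, replace every arc by $\varphi_{uu'}(X_u-X_{u'})$. This can only decrease the function, at any binary argument, because

$$\varphi_{uu'}(X_u-X_{u'})\le q_{uu'}X_u(1-X_{u'}).$$

Let $\ell'_e$ be the resulting affine function for term $e$, minimized over its private vertices. It is an integer affine function of the inputs. On all binary inputs, $\ell'_e\le\ell_e+g_e\le f_e$. Different terms have disjoint private vertices, so (13) gives $\Psi_0+\sum_e\ell'_e\ge v$. ∎

## Appendix E: Proof of Lemma 4

**Count Terms.** Suppose that $w(S)+\kappa\le Z(|S|)$ for all $S$. Let $w^*$ be $w$ clipped to $[0,R]$, and put $\kappa^*=\kappa+\sum_a(w_a-R)_+$. Then $w^*(S)+\kappa^*\ge w(S)+\kappa$.

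Given $S$, form $S'$ by setting $S'_a=0$ where $w_a<0$ and $S'_a=1$ where $w_a>R$. Suppose that this turns $s$ zeros into ones. The increments of $Z$ lie in $[0,R]$, so

$$w^*(S)+\kappa^*+Rs=w(S')+\kappa\le Z(|S'|)\le Z(|S|)+Rs.$$

Thus the constant in the message of the certificate $w^*$ is at least $\kappa^*$, as required.

**Pair Terms.** On nested inputs, the given affine function has the form $u(\alpha)+v(\beta)\le D(\alpha,\beta)$. First replace $u(\alpha)$ by $\min_\beta\{D(\alpha,\beta)-v(\beta)\}$. Then replace $v(\beta)$ by $\min_\alpha\{D(\alpha,\beta)-u(\alpha)\}$. Neither operation decreases the function.

After reversing one index, these are row-minimum problems for Monge matrices. All row minima of such a matrix can be found with $O(H)$ evaluations [1].

The residual $e(\alpha,\beta)=D(\alpha,\beta)-u(\alpha)-v(\beta)$ is non-negative. It has a zero in every column. It also has a zero in every row, since the second operation preserves the zeros created by the first. As $r_{ij}\ge0$, the following exchange rule holds:

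> If $(\alpha,\beta)$ and $(\alpha',\beta')$ are zeros with $\alpha\le\alpha'$ and $\beta\le\beta'$, then so are $(\alpha,\beta')$ and $(\alpha',\beta)$.

We construct a walk through zeros, in the manner of the north-west corner rule for transportation problems. Applying the exchange rule to zeros in row $0$ and column $H$ shows that $(0,H)$ is a zero. From any zero $(\alpha,\beta)\ne(H,0)$, one of three steps is possible.

1. If row $\alpha+1$ has a zero in a column at least $\beta$, then $(\alpha+1,\beta)$ is a zero.
2. If column $\beta-1$ has a zero in a row at most $\alpha$, then $(\alpha,\beta-1)$ is a zero.
3. Otherwise $\alpha<H$ and $\beta>0$. There are zeros $(\alpha+1,\beta_1)$ with $\beta_1\le\beta-1$ and $(\alpha_1,\beta-1)$ with $\alpha_1\ge\alpha+1$. Hence $(\alpha+1,\beta-1)$ is a zero.

Testing these three neighbors finds a walk from $(0,H)$ to $(H,0)$ in $O(H)$ steps.

For a step from $(i-1,\beta)$ to $(i,\beta)$, put $\eta_{ij}=[j\le\beta]$. For a diagonal step from $(i-1,\beta)$ to $(i,\beta-1)$, put $\eta_{ij}=1$ for $j<\beta$ and $\eta_{ij}=0$ for $j>\beta$. Choose $\eta_{i\beta}\in[0,1]$ with

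$$r_{i\beta}\eta_{i\beta}=e(i-1,\beta-1).$$

This is possible because $e(i-1,\beta-1)+e(i,\beta)=r_{i\beta}$. The walk crosses each row and each column once, so $\eta$ is a diagram.

For a step that changes only the row,

$$u(i)-u(i-1)=\sum_{j\le\beta}r_{ij}=z(i).$$

A step that changes only the column similarly gives $v(j)-v(j-1)=z'(j)$. For a diagonal step,

$$u(i)-u(i-1)=\sum_{j<\beta}r_{ij}+e(i-1,\beta-1)=z(i),$$

$$v(\beta)-v(\beta-1)=\sum_{i'<i}r_{i'\beta}+e(i-1,\beta-1)=z'(\beta).$$

Both $u+v$ and $\ell_\eta$ vanish at $(0,H)$, and their increments agree. They are therefore equal on all nested inputs, and $\eta$ is the required certificate. ∎

## Appendix F: Proof of Theorem 2

We write $\omega$ for the weight of the clique under discussion.

**The Move Overestimates the Energy.** If one label changes, the sorted lists interlace. The new $\Delta_k$ is then at most the old $\Delta_{k-1}$ for $k\ge2$. So (1) increases by at most $\omega M$. Since (1) never exceeds $\omega mM$, changing $s$ labels increases it by at most $\omega M\min\{s,m\}$.

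Suppose that $s\le c/2$ variables move. Then $\theta_{\mathbf c}(\mathbf x)\le\theta_{\mathbf c}(\hat{\mathbf x})+\omega M\nu$. Each $b_{\mathbf c,a}$ is at most $\omega M$, and their total is at most $\omega mM$. The values $b_{\mathbf c,a}$ of the moving variables therefore sum to at most $\omega M\nu$. This gives $\theta_{\mathbf c}(\mathbf x)\le\theta'_{\mathbf c}(\mathbf y)$.

If $s>c/2$, then $\mathbf x$ differs from $\mathbf y+o$ in at most $c-s$ coordinates of the clique. Hence

$$\theta_{\mathbf c}(\mathbf x)\le\omega\sum_kd(\Delta_k(\mathbf y))+\omega M\nu\le\theta'_{\mathbf c}(\mathbf y).$$

Thus $E(\mathbf x)\le E'(\mathbf y)$ for every move, and $E'(\mathbf 0)=E(\hat{\mathbf x})$.

**Comparison Moves.** The $H+h'$ windows fall into $h'$ partitions of the label set, according to their shift. Fix one partition. For each interval $I$ in it, let $\mathbf y^I$ move exactly the variables with $x_a^*\in I$, each to $x^*_a$. Every variable moves in exactly one interval, so

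$$\sum_I\big(E(\hat{\mathbf x})-E'(\mathbf y^I)\big)=E(\hat{\mathbf x})-\sum_a\theta_a(x_a^*)-\sum_{\mathbf c}K_{\mathbf c},\tag{14}$$

where

$$K_{\mathbf c}=\omega\sum_I\Big(2M\nu_I+\sum_{k=1}^md(\Delta_k(\mathbf y^I))\Big).$$

Suppose that $s$ variables of a clique move in $\mathbf y^I$. Exactly $\nu_I$ of its $m$ matched pairs join a zero to a positive entry. Each costs at most $d(h')\le4M$.

Pair $k$ joins two positive entries only if $k>c-s$. This requires $s>c/2$, which holds for at most one interval of the partition. For such a pair, put $k'=k-(c-s)$. Its endpoints are the $k'$-th smallest and the $k$-th largest moving labels. Its gap is therefore at most $\Delta_{k'}(\mathbf x^*)$. The gap is also less than $h'$. So the pair costs at most $\min\{d(\Delta_{k'}(\mathbf x^*)),M\}$. Consequently,

$$K_{\mathbf c}\le\theta_{\mathbf c}(\mathbf x^*)+6\omega M\sum_I\nu_I.$$

*Case 1: $\Delta_1(\mathbf x^*)\ge h'$.* Here $\theta_{\mathbf c}(\mathbf x^*)\ge\omega M$ and $\sum_I\nu_I\le C$. Hence $K_{\mathbf c}\le(1+6C)\theta_{\mathbf c}(\mathbf x^*)$.

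*Case 2: $\Delta_1(\mathbf x^*)<h'$.* The optimal labels of the clique meet at most two intervals. Then $\sum_I\nu_I$ is twice the number of its matched pairs that the boundary separates. Its average over the partitions is

$$\frac2{h'}\sum_k\Delta_k(\mathbf x^*).$$

Each gap is an integer less than $h'$, so $\omega\sum_k\Delta_k(\mathbf x^*)\le\theta_{\mathbf c}(\mathbf x^*)$. The average of $K_{\mathbf c}$ is thus at most $(1+12M/h')\theta_{\mathbf c}(\mathbf x^*)$.

For the linear distance, $M/h'=1\le C/2$. For the quadratic distance, $M/h'\le\sqrt M$. In all cases, the average of $K_{\mathbf c}$ is at most $\gamma\theta_{\mathbf c}(\mathbf x^*)$.

**Convergence.** Put

$$F=\sum_a\theta_a(x^*_a)+\gamma\sum_{\mathbf c}\theta_{\mathbf c}(\mathbf x^*),\qquad\delta=\frac{h'}{H+h'}.$$

The chosen move yields energy at most $E'(\mathbf y^I)$. Averaging (14) therefore gives

$$\mathbb E\big[E(\mathbf x)-F\mid\hat{\mathbf x}\big]\le(1-\delta)\big(E(\hat{\mathbf x})-F\big).$$

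Initially $E(\hat{\mathbf x})-F\le(NU)^{O(1)}$. After $O(\delta^{-1}\log(NU/\varepsilon))$ moves, the expected energy is at most $F+\varepsilon$.

Each move is an instance of Theorem 1 of size $O(\delta N)$, with values bounded by $(NU)^{O(1)}$. It takes time $\delta N^{1+o(1)}(\log U)^{O(1)}$. Multiplying by the number of moves proves the theorem. ∎
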